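# Condensation in the Kaiser–Guttman rule and spurious factors in random correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kaiser–Guttman rule retains the $N_+$ eigenvalues of a sample correlation matrix that exceed a threshold $\zeta$. We ask what pure noise looks like when the rule retains only a few. We take $N$ independent real Gaussian variables observed $M\ge N$ times, with $N/M\to\gamma\in(0,1]$. The large deviation rate of $N_+\geq1$ is shown to be a Legendre-type transform of the Majumdar–Vivo rate function. Conditioning on $N_+=k$, with $k\ge1$ fixed, we find a condensation transition at $\zeta_c=1+\gamma$. Below it the noise becomes a $k$-factor model: $k$ asymptotically equal eigenvalues carry the fraction $\rho=1-\zeta/\zeta_c$ of the variance, and every correlation equals $\rho\,v_i\cdot v_j+o(1)$ for unit vectors $v_i\in\mathbb R^k$. In a critical window of width $N^{-1/2}$, the retained eigenvalues are of order $\sqrt N$ and the loadings follow a self-consistent quartic law.

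---

In Principal Component Analysis (PCA), variables measured in different units are usually standardized first. One then diagonalizes the correlation matrix $\mathbf R$, whose eigenvalues have average $1$. The rule of Guttman and Kaiser [1] keeps the components with eigenvalue above $\zeta=1$, and other thresholds are also in use. When few components survive, they are read as hidden factors.

Majumdar and Vivo [2] proposed to judge such an outcome by its likelihood under pure noise. With a Coulomb gas method they found the large deviation function $\psi_\zeta(\kappa)$ for a nearly square Wishart matrix to have $\kappa N$ eigenvalues above a level fixed in advance. Later work treats other intervals and ensembles [3], again with deterministic levels and an explicit eigenvalue density. Kaiser's rule, however, takes its scale from the data, and $\mathbf R$ is not rotationally invariant. For this rule the typical value of $N_+/N$ is known [4].

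In this Letter we compute the likelihood for $\mathbf R$, and then ask: *when noise does mislead the rule, what does the analyst see?* The trace of $\mathbf R$ is fixed, so the variance denied to the discarded components must go to the retained ones. Nadal, Majumdar and Vergassola [5] found a related detachment of one eigenvalue in a fixed-trace Wishart gas conditioned on its entropy. There the eigenvectors remain Haar distributed. Here the unit diagonal makes them take part in the transition.

We begin with the setting and the results. Let $\mathbf X$ be an $M\times N$ matrix of independent standard real Gaussians, with $M\ge N$ and $N/M\to\gamma\in(0,1]$. Put
$$\mathbf W=\mathbf X^T\mathbf X/M,\qquad \mathbf D=\operatorname{diag}\mathbf W,\qquad \mathbf R=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}.$$
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mathbf R$, with unit eigenvectors $o_j$. Let $N_+$ count those above a threshold $\zeta_N\to\zeta>0$. For given $k$, the explained variance is $T=\lambda_1+\dots+\lambda_k$, and the *loading* of variable $i$ is $\ell_i=(\sqrt{\lambda_j}\,o_j(i))_{j\le k}\in\mathbb R^k$.

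We define $\psi_\zeta(\kappa)=\inf\{I(\mu):\mu((\zeta,\infty))=\kappa\}$, where $I$ is the Coulomb energy (7) below. For $\gamma=1$ this is the variational problem solved in [2].

**I. The likelihood.** *If $1\le k\le N$, $k/N\to\kappa$ and $\kappa\zeta<1$, then $N^{-2}\ln \mathbb P(N_+=k)\to-\Psi_\zeta(\kappa)$, where*
$$\Psi_\zeta(\kappa)=\sup_{\sigma>0}\Big\{\psi_{\sigma\zeta}(\kappa)-\frac{\sigma-1-\ln\sigma}{2\gamma}\Big\}.\tag{1}$$
*For $\gamma=1$ and $\zeta\le4$,*
$$\Psi_\zeta(0)=\frac12\ln\frac4\zeta-\frac14+\Big(1-\frac2\zeta\Big)_+^2 .\tag{2}$$

The trace forces $\kappa\zeta\le1$, so the condition on $\kappa$ omits only the boundary. At $\gamma=\zeta=1$ the rate (2) is $\ln2-\frac14\approx0.443$, against $\psi_1(0)=\ln 2-\frac{33}{64}\approx0.178$ for a fixed level [6]. The second derivative of (2) jumps at $\zeta=2$. The next result explains why.

**II. Condensation.** *Let $1\le k=o(N)$. Given $N_+=k$, or given $N_+\le k$,*
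$$\frac TN\to\rho=\Big(1-\frac{\zeta}{1+\gamma}\Big)_+\quad\text{in probability}.\tag{3}$$
*Moreover, for all $k\geq1$, all $M\ge N\ge k+2$ and every threshold $\zeta_N>0$,*
$$\mathbb E\Big[\sum_{j\le k}\Big(\lambda_j-\frac Tk\Big)^2\,\Big|\,N_+\le k\Big]\le(1+\zeta_N)N.\tag{4}$$

Loadings matter only up to a common rotation. We therefore call vectors in $\mathbb R^k$ *asymptotically independent with law $\nu$* if, for each fixed $n$, the Gram matrix of the first $n$ converges in law to that of $n$ independent samples from $\nu$.

**III. Spurious factors.** *Fix $k\ge1$ and $\zeta<1+\gamma$, and put $v_i=\ell_i/|\ell_i|$. Given $N_+=k$, in probability,*
$$\frac{\lambda_j}N\to\frac\rho k\ \ (j\le k),\qquad \max_i\big||\ell_i|^2-\rho\big|\to0,\qquad\max_{i\ne j}|R_{ij}-\rho\,v_i\cdot v_j|\to0.\tag{5}$$
*The $v_i$ are asymptotically independent and uniform on the unit sphere.*

For $M=N+1$, the matrix $\mathbf R$ is uniformly distributed over all correlation matrices [7]. So among correlation matrices with a single eigenvalue above $1$, all but a vanishing fraction have *every* off-diagonal entry equal to $\pm\frac12+o(1)$.

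**IV. The critical window.** *Fix $k\ge1$ and $\tau\in\mathbb R$, and let $\zeta_N=1+N/M-\tau/\sqrt N$. For $\theta>0$ define a probability measure on $\mathbb R^k$ by*
$$\nu_\theta(d\xi)\propto\exp\Big[\frac{k|\xi|^2}{2\gamma\theta}-\frac{1+\gamma}{4\gamma^2}\big(|\xi|^2+\gamma\theta-\tau\big)^2\Big]d\xi.\tag{6}$$
*The equation $\int|\xi|^2d\nu_\theta=\theta$ has a unique root $\theta^\star$. Given $N_+=k$, we have $\lambda_j/\sqrt N\to\theta^\star/k$ in probability for $j\le k$, and the vectors $N^{1/4}\ell_i$ are asymptotically independent with law $\nu_{\theta^\star}$.*

The Coulomb gas gives (1)–(3), but it cannot resolve finitely many eigenvalues or their eigenvectors. For the rest we remove one variable and study how it can be put back, as in the cavity method [8]. Below, $c$ and $C$ are positive constants that may change from line to line.

We first recall the Coulomb gas description of $\mathbf W$. Its unordered eigenvalues have density
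$$Z_N^{-1}\prod_ix_i^{(M-N-1)/2}e^{-Mx_i/2}\prod_{i<j}|x_i-x_j|.$$
For a probability measure $\mu$ on $[0,\infty)$ with mean $\bar\mu$, set
$$I(\mu)=\frac{\bar\mu}{2\gamma}-\frac{1-\gamma}{2\gamma}\int\ln x\,d\mu-\frac12\iint\ln|x-x'|\,d\mu\,d\mu-\Omega,\tag{7}$$
with $\Omega$ chosen so that $\min I=0$. For $\gamma=1$, $\Omega=3/4$. By Hiai and Petz [9], $N^{-2}\ln Z_N\to-\Omega$, and the spectral measure $\mu_{\mathbf W}$ obeys a large deviation principle in the weak topology, at speed $N^2$, with the good, strictly convex rate function $I$.

Two facts connect $\mathbf W$ to $\mathbf R$. The matrices $\mathbf D$ and $\mathbf R$ are independent, since they depend on the lengths and on the directions of the columns of $\mathbf X$ respectively. Also, by the min–max principle,
$$\min_iD_{ii}\le\lambda_j(\mathbf W)/\lambda_j(\mathbf R)\le\max_iD_{ii}.\tag{8}$$

The spectral measure $\mu_{\mathbf R}$ lies in the compact set $\mathcal C=\{\mu:\bar\mu\le1\}$. Put $J(\mu)=I(\mu)+(1-\bar\mu)/2\gamma$. We claim that the rate in Result I is
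$$\Psi=\inf\{J(\mu):\ \mu\in\mathcal C,\ \mu((\zeta,\infty))=\kappa\}.\tag{9}$$

For the upper bound, let $\mu^\sigma$ be the dilation of $\mu$ by $\sigma$. From (7),
$$I(\mu^\sigma)-\frac{\sigma-1-\ln\sigma}{2\gamma}=J(\mu)+\frac{\sigma(\bar\mu-1)}{2\gamma}.\tag{10}$$
On $\mathcal C$ the supremum of (10) over $\sigma>0$ is $J$, which is therefore lower semicontinuous.

By Cramér's theorem, the event that all $D_{ii}$ lie within a factor $e^{\pm\epsilon}$ of $\sigma$ has probability at least $\exp[-N^2(\sigma-1-\ln\sigma)/2\gamma-o(N^2)]$. On this event, if $\mu_{\mathbf R}$ is near $\mu$, then $\mu_{\mathbf W}$ is near $\mu^\sigma$ by (8). Independence and the principle for $\mathbf W$ show that shrinking neighbourhoods of $\mu$ have decay rate at least (10), for every $\sigma$. By compactness,
$$\limsup N^{-2}\ln\mathbb P(\mu_{\mathbf R}\in F)\le-\inf_FJ\qquad\text{for closed }F\subset\mathcal C.\tag{11}$$
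For large $N$, the event $N_+=k$ puts $\mu_{\mathbf R}$ in the closed set where
$$\mu((\zeta+\epsilon,\infty))\le\kappa+\epsilon,\qquad \mu([\zeta-\epsilon,\infty))\ge\kappa-\epsilon .$$
Let $\epsilon\downarrow0$. Since $J$ is lower semicontinuous on a compact set, and measures of finite energy have no atoms, the infima tend to $\Psi$.

For the lower bound, call $\mu=\kappa\mu_++(1-\kappa)\mu_-$ *smooth* if $\bar\mu<1$ and the probability measures $\mu_+,\mu_-$ have bounded densities and compact supports in $(\zeta,\infty)$ and $(0,\zeta)$ respectively. Smooth measures exist because $\kappa\zeta<1$.

They also suffice in (9). Given a competitor of finite energy, mix in a little of a smooth measure to make $\bar\mu<1$; convexity controls $J$. Next restrict its two parts to large compact sets and renormalize each; dominated convergence controls $J$. Finally convolve with a narrow uniform law. By convexity and translation invariance this does not increase $-\iint\ln|x-x'|$, and it changes the other terms little.

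Fix a smooth $\mu$ and build a trial density $q$ as follows. Draw $x_2,\dots,x_k$ from $\mu_+$ and $x_{k+1},\dots,x_N$ from $\mu_-$, independently. Condition their sum to be at most $N(1+\bar\mu)/2$, an event of probability tending to $1$. Then draw $x_1$ uniformly subject to $\sum_ix_i\in[N,N+1]$.

We have $q\le C^N$. The conditioning changes the means of $\ln x_i$ and $\ln|x_i-x_j|$, $i,j\ge2$, by $o(1)$, since these are bounded in $L^2$. The non-exponential factors containing $x_1$ have product at least $(N+1)^{-1/2}$, and the exponentials have product $e^{-MN/2+O(N)}$. By Jensen's inequality with respect to $q$, the spectrum of $\mathbf W$ lies in $\{q>0\}$ with probability at least $\exp[-N^2J(\mu)-o(N^2)]$.

Given such a spectrum, the eigenvectors of $\mathbf W$ are Haar distributed. With probability at least $e^{-CN\ln N}$, the top one, $o$, is within $N^{-2}$ of $(1,\dots,1)/\sqrt N$. Given $o$, each $D_{ii}$ is distributed as
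$$x_1o(i)^2+(1-o(i)^2)\sum_{a\ge2}x_a\omega_a^2,$$
with $\omega$ uniform on a unit sphere. Since $x_2,\dots,x_N$ are bounded, concentration on the sphere gives $\max_i|D_{ii}-1|\to0$ in probability. By (8) and the gap around $\zeta$, we then have $N_+=k$. This proves the claim (9).

Now (9) is a convex problem in which the constraint $\bar\mu\le1$ can be met strictly. By Lagrange duality, its value is the supremum over $\sigma\ge0$ of the infimum of the right side of (10), with that constraint dropped. By concavity in $\sigma$ we may omit $\sigma=0$. The left side of (10) then gives (1).

At $\kappa=0$ the competitors live on $[0,\zeta]$. The linear potential cancels in $J$, so without the constraint $\bar\mu\le1$ we have the classical equilibrium problem for a Jacobi weight. Its solution [10] is
$$\mu_\zeta(dx)=\frac{1+\gamma}{2\pi\gamma x}\sqrt{\frac{x-a}{\zeta-x}}\,dx,\qquad a=\zeta\Big(\frac{1-\gamma}{1+\gamma}\Big)^2<x<\zeta,\tag{12}$$
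with moments
$$\bar\mu_\zeta=\frac\zeta{1+\gamma},\qquad\int x^2d\mu_\zeta=\frac{\zeta^2}{1+\gamma}\Big(1-\frac{\gamma}{(1+\gamma)^2}\Big).\tag{13}$$
If $\zeta\le1+\gamma$, then $\mu_\zeta$ is the unique minimizer of (9). Otherwise convexity forces the unique minimizer to have mean $1$.

By (11) and the lower bound, $\mu_{\mathbf R}$ converges in probability to the minimizer under either conditioning in Result II. The discarded eigenvalues are bounded by $\zeta_N$, so $(N-T)/N$ converges to the mean of the minimizer. This is (3).

For $\gamma=1$, write $x=\zeta(1-\cos\phi)/2$ and $a_n=\int\cos n\phi\,d\mu$. The cosine expansion of the logarithm gives
$$J=\tfrac12\ln(4/\zeta)-\tfrac14+\sum_{n\ge1}a_n^2/n,$$
and the constraint reads $a_1\ge1-2/\zeta$. The optimum is the density $(1+2a_1\cos\phi)/\pi$ with $a_1=(1-2/\zeta)_+$, which is nonnegative for $\zeta\le4$. This proves (2). Its branch $\zeta\geq2$ is the variational problem for the largest eigenvalue at fixed trace studied in [5].

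We now set up the cavity argument. From here on, all probabilities are conditional on $N_+\le k$, and we write $\zeta$ for $\zeta_N$ in finite-$N$ formulas. In Results III and IV we shall find $\lambda_k\to\infty$. Thus $N_+=k$ will have probability tending to $1$, and the two conditionings will give the same limits.

Let $y_1,\dots,y_N$ be the columns of $\mathbf X$ normalized to unit length. Put
$$y=y_N,\qquad\mathbf S=\sum_iy_iy_i^T,\qquad\mathbf S'=\mathbf S-yy^T.$$
The nonzero eigenvalues of $\mathbf S$ are those of $\mathbf R$. Let $P$ project on its top $k$ eigenvectors. In that basis $Py_i$ is the loading $\ell_i$. Primes refer to $\mathbf S'$. We shall use
$$\mathbb E[yy^T\mid\mathbf S]=\frac{\mathbf S}N,\qquad|P'y|^2\le T-T'\le|Py|^2,\qquad\|P-P'\|\le\frac1{\lambda_k-\zeta}.\tag{14}$$
The first holds because the $y_i$ are exchangeable. The second follows from Ky Fan's maximum principle. The third is the Davis–Kahan bound, valid when $\lambda_k>\zeta$ (see [11] for both).

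Put $m=M-k$ and $d_a=\zeta-\lambda'_{k+a}$ for $1\le a\le m$. Almost surely $d_a>0$. In the eigenbasis of $\mathbf S'$, write $y=(w,z)\in\mathbb R^k\times\mathbb R^m$.

Given $y_1,\dots,y_{N-1}$, the vector $y$ is uniform on the *allowed* part of the unit sphere, where $N_+\le k$. If $\lambda_k'\le\zeta$, interlacing shows that the whole sphere is allowed. If $\lambda'_k>\zeta$, the allowed part is where $\det(\zeta-\mathbf S)/\det(\zeta-\mathbf S')\ge0$, that is,
$$\sum_a\frac{z_a^2}{d_a}\le1+Q(w),\qquad Q(w)=\sum_{j\le k}\frac{w_j^2}{\lambda_j'-\zeta}.\tag{15}$$

This condition pushes the new variable towards the *weaker* factors. If $i<j$, an allowed point with $w_i^2>w_j^2$ stays allowed when $w_i$ and $w_j$ are exchanged. Hence $\mathbb E[w_j^2\mid\mathbf S']$ is nondecreasing in $j$, while $\lambda_j'$ is nonincreasing. Chebyshev's sum inequality and (14) give
$$\frac{\mathbb E\operatorname{Tr}\mathbf S^2}N-1=\mathbb E\,y^T\mathbf S'y\le\zeta+\mathbb E\frac{T'|w|^2}k\le\zeta+\mathbb E\frac{T|Py|^2}k=\zeta+\frac{\mathbb ET^2}{kN}.$$
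Since $\operatorname{Tr}\mathbf S^2\ge\sum_{j\le k}\lambda_j^2$, this proves (4) and completes Result II.

To go further we need the law of $w$ when $\lambda_k'>\zeta$. Rescaling the ellipsoid (15) to the unit ball shows that $w$ has density proportional to
$$h(w)=(1+Q(w))^{m/2-1}\,p(u(w)),\qquad u(w)=\frac{1-|w|^2}{1+Q(w)},\qquad|w|<1.\tag{16}$$
Here $p$ is the density of $\sum_ad_a\omega_a^2$ for $\omega$ uniform in the unit ball of $\mathbb R^m$.

Let $k$ be fixed and the limiting threshold be at most $1+\gamma$. Choose $\epsilon_N\to0$ slowly. Call $\mathbf S$ *regular* if the empirical law of its nonzero eigenvalues is within Lévy distance $\epsilon_N$ of (12) and $|T/N-\rho|\le\epsilon_N$. This has probability tending to $1$. Define regularity of $\mathbf S'$ with $2\epsilon_N$; by interlacing it follows from that of $\mathbf S$.

For regular $\mathbf S'$, the empirical law of the $\zeta-d_a$ tends to $\gamma\mu_\zeta+(1-\gamma)\delta_0$. Call the variance of this limit $V>0$. By (13), $V=\gamma/(1+\gamma)$ at the critical threshold. Since $\operatorname{Tr}\mathbf S'=N-1$, we also have
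$$\bar d:=\frac1{m+2}\sum_ad_a=\zeta-\frac{N-T'}M+O(1/N)\ \longrightarrow\ 1-\rho.\tag{17}$$

We claim two estimates, uniform over regular $\mathbf S'$. First, for $u-\bar d=O(m^{-1/2})$,
$$p(u)=(1+o(1))\sqrt{\frac m{4\pi V}}\;e^{-m(u-\bar d)^2/4V}.\tag{18}$$
Second, if $u\in[0,1]$, if $u_0$ lies between $u$ and $\bar d$, and if $|u_0-\bar d|$ is below a small constant, then
$$p(u)\le C\,p(u_0)\,e^{-cm(u-u_0)^2}.\tag{19}$$

We prove them by the saddle point method for ratios of quadratic forms [12]. Append $d_{m+1}=d_{m+2}=0$. The uniform law on the ball is the projection of that on the sphere in $\mathbb R^{m+2}$. So $p$ is the density of $\sum d_ag_a^2/|g|^2$, with $g$ standard Gaussian. This ratio is independent of $|g|$, and $\mathbb E|g|^{-2}=1/m$. Hence $p(u)/m$ is the density at $0$ of $\sum(d_a-u)g_a^2$. Exponential tilting gives, for $|s|$ below a small constant,
$$p(u)=m\,e^{-\varphi(s,u)}f_{s,u}(0),\qquad\varphi(s,u)=\tfrac12\sum_a\ln(1+s(d_a-u)).$$
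Here $f_{s,u}$ is the density of $\sum b_ag_a^2$, with $b_a=(d_a-u)/(1+s(d_a-u))$.

The $b_a$ are bounded, and a positive fraction of them stay away from $0$ because $V>0$. The characteristic function of the sum is thus at most $(1+ct^2)^{-cm}$ in modulus. By Fourier inversion and dominated convergence, $f_{s,u}$ differs uniformly by $o(m^{-1/2})$ from the normal density with mean $\sum b_a$ and variance $2\sum b_a^2$. Taking $s=0$ gives (18).

For (19), suppose $u\le u_0\le\bar d$; the other case is symmetric. Since $\partial_s\varphi(0,u_0)=(m+2)(\bar d-u_0)/2$ and $-Cm\le\partial_s^2\varphi\le-cm$, there is a small $s\ge0$ with $\partial_s\varphi(s,u_0)=\frac12\sum b_a=0$. Therefore $p(u_0)\ge c\sqrt m\,e^{-\varphi(s,u_0)}$. For $s'=s+\epsilon(u_0-u)$ we have $p(u)\le C\sqrt m\,e^{-\varphi(s',u)}$. Using $\partial_u\varphi(s',\cdot)\le-cms'$, we get
$$\varphi(s',u)-\varphi(s,u_0)\ge(c\epsilon-C\epsilon^2)\,m(u_0-u)^2.$$
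A small fixed $\epsilon$ gives (19).

We can now prove Result III. The mechanism is that of the spherical model [13]: the ellipsoid (15) typically holds only the part $\bar d\approx1-\rho$ of $|y|^2$, and the remainder condenses into $w$.

By (3) and (4), $\lambda_j/N\to\rho/k$ for $j\le k$. We add this to the definition of regularity for the present proof. Then, uniformly on $|w|<1$,
$$(1+Q)^{m/2-1}\to e^{k|w|^2/2\gamma\rho},\qquad u(w)=1-|w|^2+O(1/N).$$
Apply (18), and (19) with $u_0=\bar d$. They show that $||w|^2-\rho|>\epsilon$ has exponentially small conditional probability. They also show that $h$ concentrates on a shell of width $O(N^{-1/2})$, where it is radial up to a factor $1+o(1)$. So the conditional law of $w$ tends to the uniform law on the sphere of radius $\sqrt\rho$.

Next we control $z$. Let $E_s=\{z:\sum z_a^2/d_a\le s\}$. The allowed set lies between $\{z\in E_1\}$ and $\{z\in E_{1+C/N}\}$, and these two ellipsoids have comparable volumes. On the full sphere, $z$ has density proportional to $(1-|z|^2)^{k/2-1}$. This function is bounded above and below on $|z|^2\le1-\rho/2$, a region containing most of $E_1$.

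Hence, on that region, the conditional law of $z$ is at most $C$ times the uniform law on $E_{1+C/N}$. This ellipsoid has bounded axes. So for each $i<N$, the quantity
$$R_{iN}-P'y_i\cdot P'y=y_i\cdot(0,z)$$
exceeds $\epsilon$ in modulus with exponentially small probability. By (14), $\|P-P'\|=O(1/N)$. Exchangeability and a union bound over pairs, on the event that $\mathbf S$ is regular, now give (5).

Asymptotic independence follows by induction on $n$. Replacing $P$ by $P'$ changes the Gram matrix of $Py_1,\dots,Py_{n-1},Py_N$ by $o(1)$. The first $n-1$ vectors are then determined by $y_1,\dots,y_{N-1}$, while the conditional law of the last tends to a fixed rotation-invariant law. This completes Result III.

We turn to Result IV, where $\rho=0$. Put
$$t_j=\lambda_j/\sqrt N,\qquad\theta=T/\sqrt N,\qquad\xi=N^{1/4}w.$$
By (17),
$$\sqrt N(1-\bar d)=\tau-(N/M)\,\theta'+O(N^{-1/2}).\tag{20}$$
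The first three steps below confine the $t_j$ to compact subsets of $(0,\infty)$. The fourth identifies their limit.

*(i) For some $\delta>0$, we have $\lambda'_k>\zeta+\delta$ with probability tending to $1$.*

For $\eta>0$ let $b=(0,(z_a/(d_a+\eta))_a)$ and $G=b\cdot y=\sum z_a^2/(d_a+\eta)$. Then
$$(\mathbf S-\zeta-\eta)\,b=(G-1)y+P'y,\qquad |b|\le1/\eta .$$
The matrix $\mathbf S-\zeta-\eta$ is negative on the kernel of $P$. So if $G\ge1$, (14) gives
$$G(G-1)=b\cdot(\mathbf S-\zeta-\eta)b\le b\cdot P(\mathbf S-\zeta-\eta)b\le G\,|Py|/\eta .$$
Also $\mathbb E|Py|^2=\mathbb ET/N\to0$. For fixed $\eta$ and $\delta$, the event $\mathcal T=\{G\le2,\ |w|^2\le\delta\}$ therefore has probability tending to $1$.

Let $\mathcal A=\{a:d_a>\eta\}$. By (12), $\int d\mu_\zeta/(\zeta-x)=\infty$. We can thus fix $\eta\le1/16$ so that $\sum_{a\in\mathcal A}(d_a+\eta)^{-1}\ge10m$ for all regular $\mathbf S'$ and large $N$. In particular $|\mathcal A|\ge cN$.

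Take a regular $\mathbf S'$ with $\lambda_k'\le\zeta+\delta$, where $\delta\le\eta/16$. Freeze all coordinates of $y$ except $w_k$ and $(z_a)_{a\in\mathcal A}$. The free coordinates lie on a sphere. Suppose this sphere contains an allowed point of $\mathcal T$; otherwise there is nothing to bound. The frozen coordinates then have squared norm at most $4\eta+\delta$, so the sphere has squared radius at least $1/2$.

Every point of this sphere with $w_k^2\ge\delta+\delta/\eta$ is allowed. This is clear if $\lambda_k'\le\zeta$. Otherwise, compared with the given point, the right side of (15) has grown by at least $1/\eta$, while $\sum_{\mathcal A}z_a^2/d_a\le1/\eta$ everywhere. So the allowed set has uniform measure at least $e^{-CN\delta/\eta}$.

On the other hand, $G$ is $(2/\eta)$-Lipschitz and has mean at least $4$ on this sphere. So $\{G\le2\}$ has uniform measure at most $e^{-cN}$, with $c$ independent of $\delta$. For small $\delta$, the conditional probability of $\mathcal T$ is therefore exponentially small. As $\mathcal T$ is typical, (i) follows.

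*(ii) The variable $\theta$ is tight.*

For large $K$, (4) gives $\mathbb P(\theta\ge K,\ t_k<2)\le C/K^2$. Let $H$ be the event that $\mathbf S$ is regular, $\theta\ge K$ and $t_k\ge2$. On $H$, the matrix $\mathbf S'$ is regular, $\lambda_k'-\zeta\ge\sqrt N$, and $1\le\bar d\le1+o(1)$ by (20) and (17).

For any such $\mathbf S'$ we have $Q\le|\xi|^2/N$. If $|\xi_0|^2\le1$ and $|\xi|^2\ge4$, the corresponding points satisfy $u(w)\le u(w_0)-|\xi|^2/(2\sqrt N)$. By (19),
$$h(w)\le C\,h(w_0)\,e^{C|\xi|^2-c|\xi|^4}.$$
Averaging over $\xi_0$ gives $\mathbb E[|\xi|^2\mid\mathbf S']\le C$, with $C$ independent of $K$. By (14),
$$K\,\mathbb P(H)\le\mathbb E[\theta;H]=\sqrt N\,\mathbb E[|Py|^2;H]\le2\,\mathbb E[|\xi|^2;H]+o(1)\le C,$$
which proves (ii).

*(iii) The variable $1/t_k$ is tight.*

By (14) and Markov's inequality, $\mathbb P(\theta\le K,\ |\xi|>K)\le1/K$. Take a regular $\mathbf S'$ with $\theta'\le K$ and $\zeta+\delta<\lambda_k'\le\epsilon\sqrt N$. On the ball $|\xi|\le2K$ we have $u(w)-\bar d=O(N^{-1/2})$. By (18), $p(u(w))$ varies there by a factor bounded independently of $\epsilon$.

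Put $Q_0=K^2/(\sqrt N(\lambda_k'-\zeta))$, so that $K^2/(\epsilon N)\le Q_0=o(1)$. We have $Q\le Q_0$ on $\{|\xi|\le K\}$, and $Q\ge3Q_0$ on $\{|\xi|\le2K,\ \xi_k^2\ge3K^2\}$. Comparing the two regions in (16) gives
$$\mathbb P(|\xi|\le K\mid\mathbf S')\le C_K\,e^{-c/\epsilon}.$$
Together with (i), this yields
$$\mathbb P(t_k\le\epsilon)\le\mathbb P(\theta>K)+1/K+C_Ke^{-c/\epsilon}+o(1).$$
Let $N\to\infty$, then $\epsilon\to0$, then $K\to\infty$, using (ii).

*(iv) The limit is self-consistent.*

Along a subsequence, $t=(t_1,\dots,t_k)$ converges in law in $(0,\infty)^k$. Also $t-t'\to0$. For regular $\mathbf S'$ with $t'$ in a compact set, insert (18) and (20) into (16). The conditional law of $\xi$ approaches $\nu_{t'}$, where
$$\nu_t(d\xi)\propto\exp\Big[\sum_j\frac{\xi_j^2}{2\gamma t_j}-\frac{1+\gamma}{4\gamma^2}\Big(|\xi|^2+\gamma\sum_jt_j-\tau\Big)^2\Big]d\xi .$$
The convergence is uniform and includes all moments, because (19) bounds the density by $Ce^{C|\xi|^2-c|\xi|^4}$.

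The first identity in (14) gives
$$\mathbb E[\sqrt N|Py|^2\mid\mathbf S]=\theta,\qquad \mathbb E[Py\cdot\mathbf SPy\mid\mathbf S]=\sum_jt_j^2 .$$
On compact sets of $t$, the last bound in (14) shows that the two quantities being averaged are $|\xi|^2$ and $\sum_j t'_j\xi_j^2$, up to $o(1)(1+|\xi|)$. Multiply by a continuous compactly supported function of $t$ and by the indicator that $\mathbf S$ is regular. The moment bounds let us replace these factors by their primed versions and pass to the limit. Almost surely in the limit,
$$\int|\xi|^2d\nu_t=\theta,\qquad\sum_jt_j\int\xi_j^2\,d\nu_t=\sum_jt_j^2 .$$
As before, $\int\xi_j^2d\nu_t$ is nondecreasing in $j$. Chebyshev's sum inequality gives $\sum t_j^2\le\theta^2/k$, so every $t_j$ equals $\theta/k$ and $\nu_t$ is the law (6).

In (6) the coefficient of $|\xi|^4$ is fixed, and that of $|\xi|^2$ decreases from $+\infty$ to $-\infty$ as $\theta$ increases. Hence $\int|\xi|^2d\nu_\theta$ decreases continuously from $\infty$ to $0$, and equals $\theta$ at exactly one point $\theta^\star$. Every subsequential limit is thus $t_j=\theta^\star/k$. Finally $N^{1/4}\|P-P'\|\to0$, so the induction used for Result III gives asymptotic independence. This completes Result IV.

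To conclude, Gaussian noise rarely leads the Kaiser–Guttman rule to keep a fixed number of components. When it does, and the threshold is below $1+\gamma$, it imitates a factor model entry by entry. The usual choice $\zeta=1$ always lies in this phase, and the spurious factors then explain the fraction $N/(M+N)$ of the variance. At the transition, Eq. (6) interpolates between Gaussian loadings as $\tau\to-\infty$ and loadings of constant length as $\tau\to+\infty$.

Several questions remain. Above the transition we have shown that the retained share of the variance vanishes, but we have not located the retained eigenvalues. The loadings for $k$ growing with $N$, and the case $M<N$, are also untreated. For non-Gaussian data the normalized columns are no longer uniform on a sphere, and it would be interesting to know whether the critical threshold changes.
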